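# The optimal contraction inequality for Rademacher chaos and $U$-processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction principle, which removes a Lipschitz loss from a Rademacher average, fails for Rademacher chaos. We determine by how much. For chaos of order $r$ in $n$ variables, indexed by an arbitrary set, the best possible factor has order $n^{(r-1)/2}$. In particular it is $\sqrt n$ for the chaos that appears in ranking, and the hinge loss is extremal. The upper bound follows from a dimension-free theorem: the complexity of a random vector, measured by the rate–distortion functional of Bernoulli processes, has cotype 2. As a consequence, every $U$-process of order two with a Lipschitz loss is controlled by the chaos complexity of its class of rules.

## 1 Introduction

Risk bounds in statistical learning are often proved in two moves. The empirical process is symmetrized, and the loss is then removed by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). What remains depends only on the class of rules. We study the second move when the loss is evaluated on pairs, or larger tuples, of observations.

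The basic example is ranking. Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent and identically distributed. A rule $f(x,x')$ has loss $\phi_f(z,z')=\phi[\operatorname{sign}(y-y')f(x,x')]$, where $\phi$ is $L$-Lipschitz. Its risk and empirical risk are
$$Q(f)=\mathbf E\,\phi_f(Z_1,Z_2),\qquad Q_n(f)=\frac1{n(n-1)}\sum_{i\ne j}\phi_f(Z_i,Z_j).$$
The degenerate part of $Q_n-Q$ is governed by a Rademacher chaos of order two (Clémençon et al., 2008). Rejchel (2015), who proves oracle inequalities for ranking with the Lasso penalty, avoids this chaos and works with $\lfloor n/2\rfloor$ disjoint pairs. One reason given in his concluding section is that the contraction principle has no analogue for chaos.

This remark raises a quantitative question. For a bounded set $T$ of $n\times n$ matrices and independent random signs $\varepsilon_i,\varepsilon'_j$, put
$$S(T)=\mathbf E\sup_{a\in T}\Big|\sum_{i,j}\varepsilon_i\varepsilon_j'a_{ij}\Big|.$$
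*What is the smallest $K$ such that*
$$\mathbf E\sup_{a\in T}\Big|\sum_{i,j}\varepsilon_i\varepsilon_j'\varphi_{ij}(a_{ij})\Big|\le K\,S(T)\tag{1}$$
*for all $T$ and all 1-Lipschitz functions $\varphi_{ij}$ vanishing at zero?* Contracting each column separately gives $K\le2n$. We prove that $K$ has order $\sqrt n$, with no logarithmic factor, and we solve the same problem for chaos of every order.

Maximal inequalities for degenerate $U$-processes usually handle the loss through an entropy condition (Arcones and Giné, 1993; Chen and Kato, 2020; Han, 2022). For Gaussian chaos, however, the expected supremum controls only the fourth root of the Euclidean metric entropy (Talagrand, 1992), which is too weak for our purpose. The vector contraction inequality of Maurer (2016) bounds the left side of (1) by a multiple of $\sqrt n\,\mathbf E\sup_T|\sum\varepsilon_{ij}a_{ij}|$, with $n^2$ independent signs. On the unit ball of the operator norm this expectation has order $n^{3/2}$, while $S(T)=n$. So that route also costs a factor $n$. To our knowledge, the order of $K$ had not been determined.

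Section 2 states the results. Section 3 gives the lower bound and discusses consequences and related work, and Section 4 concludes. The upper bounds are proved in Appendices A and B.

## 2 Definitions and main results

The letter $C$ denotes universal constants, which may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, $|\cdot|_1$ for the $l_1$-norm, and $\|\cdot\|$ for the Hilbert–Schmidt norm.

Let $r\ge2$, and let $T$ be a bounded set of real arrays $a=(a_{\mathbf i})$, where $\mathbf i=(i_1,\dots,i_r)$ and $1\le i_k\le n_k$. For independent Rademacher vectors $\varepsilon^1,\dots,\varepsilon^r$ define
$$S(T)=\mathbf E\sup_{a\in T}\Big|\sum_{\mathbf i}\varepsilon^1_{i_1}\cdots\varepsilon^r_{i_r}a_{\mathbf i}\Big|.$$
Let $K(n_1,\dots,n_r)$ be the smallest $K$ such that
$$S\big(\{(\varphi_{\mathbf i}(a_{\mathbf i})):a\in T\}\big)\le K\,S(T)$$
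for all $T$ and all 1-Lipschitz $\varphi_{\mathbf i}$ with $\varphi_{\mathbf i}(0)=0$.

**Theorem 1.** *If $n_1\ge\dots\ge n_r$, then*
$$\frac{2^{1-r}}r\sqrt{n_2\cdots n_r}\;\le\;K(n_1,\dots,n_r)\;\le\;C^r\sqrt{n_2\cdots n_r}.$$

The upper bound comes from an inequality in which the dimensions do not appear. Its left side contains only one vector of signs.

**Theorem 2.** *Suppose that $\varphi_{\mathbf i}(0)=0$ and that $\varphi_{\mathbf i}$ is Lipschitz with constant $L_{i_2\dots i_r}$. Then for every bounded $T$*
$$\mathbf E\sup_{a\in T}\Big|\sum_{\mathbf i}\varepsilon^1_{i_1}\varphi_{\mathbf i}(a_{\mathbf i})\Big|\le C^r\Big(\sum_{i_2,\dots,i_r}L^2_{i_2\dots i_r}\Big)^{1/2}S(T).\tag{2}$$

Theorem 2 would be immediate for $r=2$ if the Rademacher averages of the columns of $T$ had $l_2$-norm at most $CS(T)$. This is false. For the $n\times n$ matrices with one column of signs and zeros elsewhere, $S(T)$ and all $n$ column averages equal $n$. In this example, though, no single matrix uses more than one column. We therefore measure the columns of one *random* matrix, namely the maximizer in (2).

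**Definition.** Put $\rho(u)=\sum_i\min(1,u_i^2)$ for $u\in\mathbb R^n$. For a random vector $x$ with finitely many values, let
$$\mathcal R_x(t)=\inf_{y}\Big\{I(x;y)+\mathbf E\,\rho\Big(\frac{x-y}t\Big)\Big\},\qquad \mathcal N(x)=\int_0^\infty\mathcal R_x(t)\,dt .$$
Here $I$ is mutual information, and $y$ ranges over random vectors jointly distributed with $x$.

If $A$ is a random matrix, then $\mathcal N(Av)$ is always computed with $v$ held fixed. It is a deterministic function of $v$, which we may then average.

**Theorem 3.** *Let $A$ be a random $n\times N$ matrix with finitely many values, and let $g$ be a standard Gaussian vector in $\mathbb R^N$. For every random vector $v$ with $\mathbf E\,vv^T\preceq\mathrm{Id}$,*
$$\mathbf E_v\,\mathcal N(Av)\le C\,\mathbf E_g\,\mathcal N(Ag).\tag{3}$$
*Moreover, there is a universal symmetric law on $[-1,1]$ such that, if $\eta$ has independent coordinates with this law, then*
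$$\Big(\sum_{j=1}^N\mathcal N(Ae_j)^2\Big)^{1/2}\le C\,\mathbf E_\eta\,\mathcal N(A\eta).\tag{4}$$

Thus $\mathcal N$ has cotype 2, however the columns of $A$ depend on each other. For ranking we obtain the following bound.

**Corollary.** *Let $\mathcal F$ be a countable class of rules with an integrable envelope, let $f^*\in\mathcal F$, and put $N=\lfloor n/2\rfloor$. Then*
$$\mathbf E\sup_{f\in\mathcal F}\big|Q_n(f)-Q_n(f^*)-Q(f)+Q(f^*)\big|\le\frac{CL}{N^{3/2}}\,\mathbf E\sup_{f\in\mathcal F}\Big|\sum_{i,j\le N}\varepsilon_i\varepsilon'_j(f-f^*)(X_i,X_{N+j})\Big|.$$
*The same holds for any integrable loss $\tilde\phi(f(x,x'),y,y')$ that is $L$-Lipschitz in its first argument.*

## 3 Discussion on the results

### 3.1 On the lower bound

Let $T$ consist of the arrays $a_{\mathbf i}=\sigma^1_{i_1}+\dots+\sigma^r_{i_r}$ with $\sigma^k\in\{-1,1\}^{n_k}$. Then
$$S(T)\le\sum_kn_k\prod_{l\ne k}\sqrt{n_l}\le r\,n_1\sqrt{n_2\cdots n_r}.$$
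Take $\varphi(u)=\max(0,u-r+2)$. The value $\varphi(a_{\mathbf i})$ is $2$ if all $r$ signs are positive, and $0$ otherwise. For the choice $\sigma^k=\varepsilon^k$, the transformed chaos equals $2\prod_k|\{i:\varepsilon^k_i=1\}|$. Its mean is $2^{1-r}n_1\cdots n_r$, which proves the lower bound in Theorem 1.

For $r=2$ this is a ranking problem. Consider $n_1$ better and $n_2$ worse objects, with scores $1-\sigma^1_i$ and $\sigma^2_j$ respectively. The hinge loss of the score difference on the pair $(i,j)$ is exactly $\varphi(a_{ij})$. So the hinge loss with ordinary scoring rules is, up to a constant, the worst case.

### 3.2 On $U$-processes

We use decoupled chaos for convenience. For symmetric arrays that vanish whenever two indices coincide, the decoupled and undecoupled expected suprema agree up to factors depending only on $r$ (de la Peña and Giné, 1999, Theorem 3.1.1). Hence the upper bound also holds with a single sequence of signs, for such arrays and for $\varphi_{\mathbf i}$ symmetric in $\mathbf i$.

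The expectation on the right side of the Corollary, divided by $N$, is a decoupled form of the Rademacher chaos complexity used in kernel learning (Ying and Campbell, 2010). It can give a better bound than disjoint pairs do. Take $f(x,x')=x^T\Theta x'$ with $\Theta$ of operator norm at most one, $f^*=0$, and standard Gaussian predictors in $\mathbb R^d$. The supremum of the chaos is $|\sum_i\varepsilon_iX_i|\,|\sum_j\varepsilon'_jX_{N+j}|$, so the Corollary gives $CLd/\sqrt n$. Disjoint pairs and ordinary contraction lead instead to the trace norm of $N^{-1}\sum_i\varepsilon_iX_iX_{N+i}^T$, which has order $d^{3/2}/\sqrt n$ for large $n$.

### 3.3 On Theorem 3

The link between $\mathcal N$ and Rademacher averages (Lemma 3 below) reformulates known results, and we claim no novelty for it. It rests on the theorems of Talagrand (1987) and Bednorz and Latała (2014), and on truncated chaining (Talagrand, 2021). Chaining with mutual information is due to Asadi et al. (2018), and a rate–distortion form of the majorizing measure theorem is due to Liu (2025). We also recall a truncated version from recent work of J. Liu and I. Zadik on the Bernoulli theorem.

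Theorem 3 is the new ingredient. If the truncation in $\rho$ is dropped, then the value of $\mathcal N$ at a linear image of a standard Gaussian vector is a multiple of the trace norm of the linear map. So Theorem 3 is a nonlinear relative of the fact that the trace class has cotype 2 (Tomczak-Jaegermann, 1974). Other projective tensor norms can fail to have finite cotype (Briët et al., 2012).

The proof shows that if $Ag$ is cheap to describe for most $g$, then $A$ is close to a sum of two matrices. The first is cheap to describe as a whole. The second has all its columns in one low-dimensional subspace, which is also cheap to describe. This parallels the row and column decomposition of Lust-Piquard and Pisier (1991). We find the subspace from the Jacobian of a denoiser, and we bound its dimension by the degrees-of-freedom formula of Stein (1981).

## 4 Conclusions

Contraction for Rademacher chaos of order $r$ costs a factor of order $n^{(r-1)/2}$, which is the square root of the elementary bound. The obstacle noted by Rejchel (2015) is therefore real, and it reaches its full size for the hinge loss. Our bounds concern arbitrary classes, and we do not claim that they improve his oracle inequality for $l_1$-balls. We have not optimized the constants or their dependence on $r$.

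## Appendix

Appendix A proves Theorem 3. Appendix B deduces the remaining statements.

## A Information-theoretic arguments

The symbols $g,g_0,z,z_0,z'$ denote standard Gaussian vectors, independent of everything introduced before them. We write $P_V$ and $P_V^\perp$ for the orthogonal projections onto a subspace $V$ and onto its complement. A *replica* of $A$ given $U$ is a variable $A'$ drawn from the conditional law of $A$ given $U$, conditionally independently of $A$. Thus $(A',U)$ and $(A,U)$ have the same law.

Besides the chain rule and data processing, we use four standard facts, also in their conditional forms.

**(F1)** For any probability measure $\nu$ we have $I(\xi;U)\le\mathbf E\,\mathrm{KL}(P_{\xi|U}\|\nu)$, with equality if $\nu$ is the law of $\xi$. The Gibbs variational principle gives
$$\mathbf E\,u(\xi,U)\le\mathbf E\,\mathrm{KL}(P_{\xi|U}\|\nu)+\mathbf E\log\int e^{u(w,U)}\,d\nu(w).$$

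**(F2)** If $U$ and $U'$ are conditionally independent given $A$, then $I(A;U'|U)\le I(A;U')$.

**(F3)** If $x$ is a function of $A$ and $c$ is a function of $U$, then
$$I(A;x+z)\le I(A;U)+\tfrac12\mathbf E|x-c|^2.$$
This follows from (F1) given $U$, with $\nu=N(c,\mathrm{Id})$.

**(F4)** We have $\mathbf E|x-\mathbf E[x\mid x+z]|^2\le2I(x;x+z)$. Indeed, $2I(x;x+z)$ is the integral over signal-to-noise ratios in $[0,1]$ of the minimum mean square error, which is nonincreasing (Guo et al., 2005). Hence a replica $x'$ given $x+z$ satisfies $\mathbf E|x-x'|^2\le4I(x;x+z)$.

The first lemma works at a single scale.

**Lemma 1.** *Let $B$ be a random matrix with finitely many values. Put $M=\mathbf E\|B\|^2$ and $\kappa=I(B;Bg+z\mid g)$. For every $\delta\in(0,1)$ there are a random subspace $V$ and a random matrix $B'$ such that*
$$I(B;V,B')+\mathbf E\dim V+\mathbf E\|P_V^\perp(B-B')\|^2\le\delta M+C_\delta\,\kappa,$$
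*where $C_\delta$ depends only on $\delta$.*

*Proof. Step 1: removing the conditioning on $g$.* Let $B'$ be a replica of $B$ given $(g_0,Bg_0+z_0)$, and put $\Gamma=B-B'$. Then $\mathbf E\|\Gamma\|^2\le4M$ and $I(B;g_0,B')\le\kappa$. By (F4), $\mathbf E|\Gamma g_0|^2\le4\kappa$. Since $g_0$ is independent of $B'$,
$$I(g_0;B,B')=I(g_0;B\mid B')\le\kappa.$$
Apply (F1) with $\xi=g_0$, $U=(B,B')$ and $u=-\frac12|\Gamma g_0|^2$. This gives
$$\tfrac12\mathbf E\log\det(\mathrm{Id}+\Gamma^T\Gamma)\le3\kappa.\tag{5}$$

Now take fresh $g,z$, and put $x=\Gamma g$ and $y=x+z$. By (F2),
$$I(B;y\mid B')\le I(B;Bg+z\mid g,B')\le\kappa.$$
The left side of (5) equals $I(g;y\mid B,B')$. The chain rule therefore gives
$$I(x;y\mid B')\le4\kappa,\qquad I(B;B',y)\le2\kappa.\tag{6}$$

*Step 2: a nonexpansive denoiser.* Let $\mu$ be the conditional law of $x$ given $B'$. For $a\in(0,1)$ define
$$G(w)=\frac1a\log\int\exp\Big(a\langle u,w\rangle-\frac{a^2}2|u|^2\Big)d\mu(u),$$
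and let $h$ be the convex conjugate of $G$. Jensen's inequality gives $\mathbf E\,G(z)\le0$. If a probability measure $\nu$ has mean $b$, the variational principle gives
$$h(b)\le\frac1a\mathrm{KL}(\nu\|\mu)+\frac a2\int|u|^2d\nu(u).$$
Use this for the conditional law of $x$ given $(B',x+z')$, and call its mean $\bar x$. By (6) and (F4),
$$\mathbf E\,h(\bar x)\le4\kappa/a+2aM,\qquad\mathbf E|x-\bar x|^2\le8\kappa.$$

Let $q=q(y)$ minimize $2h(q)+\frac12|y-q|^2$. This proximal map is the 1-Lipschitz gradient of a convex function (Moreau, 1965). Its Jacobian $D$ at $y$ therefore exists almost surely, is symmetric, and satisfies $0\preceq D\preceq\mathrm{Id}$. Compare $q$ with $\bar x$ in the minimization, and use $h(q)\ge\langle q,z\rangle-G(z)$. We get
$$\langle q,z\rangle+\tfrac12|x-q|^2\le2h(\bar x)+\tfrac12|x-\bar x|^2-\langle\bar x,z\rangle+2G(z).$$
Here $\bar x$ is independent of $z$, and Gaussian integration by parts gives $\mathbf E\langle q,z\rangle=\mathbf E\operatorname{tr}D$. Hence
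$$\mathbf E\operatorname{tr}D+\tfrac12\mathbf E|x-q|^2\le\Delta:=12\kappa/a+4aM.\tag{7}$$

*Step 3: the subspace.* The map $q(\cdot)$ depends on $B'$ but not on $g$. Integration by parts in $g$ gives $\mathbf E\langle q,\Gamma g\rangle=\mathbf E\operatorname{tr}(\Gamma^TD\Gamma)$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbf E\operatorname{tr}\big(\Gamma^T(\mathrm{Id}-D)\Gamma\big)=\mathbf E\langle x-q,x\rangle\le\sqrt{8\Delta M}.$$
Let $V$ be spanned by the eigenvectors of $D$ with eigenvalues above $1/2$. Then $V$ is a function of $(B',y)$, its dimension is at most $2\operatorname{tr}D$, and $P_V^\perp\preceq2(\mathrm{Id}-D)$. By (6) and (7), the quantity in the lemma is at most
$$2\kappa+2\Delta+2\sqrt{8\Delta M}\le2\kappa+\delta M/2+18\Delta/\delta .$$
Take $a=\delta^2/144$. ∎

The construction depends measurably on the law of $B$, so it can also be applied conditionally. We now iterate it over scales. The main difficulty is that $\rho$ permits arbitrarily large errors on a few coordinates.

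**Lemma 2.** *In the setting of Theorem 3, put $k(s)=\mathbf E_g\mathcal R_{Ag}(s)$. For every $t>0$,*
$$\mathbf E_v\mathcal R_{Av}(t)\le C\sum_{l\ge0}2^lk(4^lt).$$

*Proof.* We may assume that $A$ is not constant, so that $k>0$. For each scale $s\in\{t,4t,16t,\dots\}$, choose a vector $\hat x_s$, generated from $(A,g)$, such that
$$I(A;\hat x_s\mid g)+\mathbf E|O_s|+s^{-2}\,\mathbf E\sum_{i\notin O_s}(Ag-\hat x_s)_i^2\le2k(s),\tag{8}$$
where $O_s=\{i:|(Ag-\hat x_s)_i|>s\}$. The choice can be made measurably in $g$, because the infimum defining $\mathcal R_{Ag}(s)$ may be restricted to a fixed countable family of finitely valued kernels from $A$.

*Step 1: erasing frequent outliers.* Let $p\in(0,1)$ be a universal constant, to be chosen later. Define
$$\Lambda(A)=\{i:\ \mathbb P(i\in O_s\mid A)>p\text{ for some scale }s\}.$$
Given $A$, let $J$ be a uniformly random subset of the complement of $\Lambda(A)$. Let $\nu_0$ be the uniform law on all subsets of $\{1,\dots,n\}$. By (8),
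$$\beta:=\mathbf E\,\mathrm{KL}(P_{J|A}\|\nu_0)=\log2\cdot\mathbf E|\Lambda(A)|\le\frac2p\sum_{l\ge0}k(4^lt).\tag{9}$$
In Steps 2 and 3 we work in $\mathbb R^J$, and $A_J$ denotes the rows of $A$ indexed by $J$. Put
$$\Psi(s)=\inf\Big\{I(A;W\mid J)+\mathbf E\dim V+s^{-2}\,\mathbf E\|P_V^\perp(A_J-\hat A)\|^2\Big\}.$$
The infimum is over pairs $W=(V,\hat A)$, consisting of a subspace and a matrix, generated at random from $(A,J)$.

*Step 2: a recursion for $\Psi$.* We claim that at every scale
$$\Psi(s)\le2\Psi(4s)+Ck(s).\tag{10}$$
By rescaling, assume $s=1$, and write $\hat x,O,k$ for $\hat x_1,O_1,k(1)$. Fix any $W=(V,\hat A)$ with finite cost, and set
$$B=P_V^\perp(A_J-\hat A),\qquad M=\mathbf E\|B\|^2,\qquad d=\mathbf E\dim V.$$
Apply Lemma 1 to $B$ with $\delta=1/16$, conditionally on $(J,W)$. Add the resulting subspace to $V$ and the resulting matrix to $\hat A$. This shows that
$$\Psi(1)\le I(A;W\mid J)+d+M/16+C_{1/16}\,\kappa,\qquad\kappa=I(A;Bg+z\mid g,J,W).\tag{11}$$

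To bound $\kappa$ we build a cheap description of $x=Bg$. Take $(g,\hat x)$ conditionally independent of $(J,W)$ given $A$. Let $F_0$ contain each element of $J$ independently with probability $p$, and put $F=F_0\cup(O\cap J)$. The description is
$$U=(\hat x,\ F,\ x+p^{-1/4}z').$$
Given $(A,g,\hat x,J,W)$, the law of $F$ has divergence $|O\cap J|\log(1/p)$ from the law of $F_0$. The chain rule, (F1)–(F3) and (8) give
$$I(A;U\mid g,J,W)\le2k+2k\log(1/p)+\tfrac12\sqrt p\,M.\tag{12}$$

Let $P_F$ be the coordinate projection onto $\mathbb R^F$, and let $\Pi$ be the projection onto $(V+\mathbb R^F)^\perp$. Then $\Pi'=P_V^\perp-\Pi$ is also an orthogonal projection. Put $H=\Pi'P_F^\perp$. The space $V+\mathbb R^F$ is the orthogonal sum of $P_F^\perp V$ and $\mathbb R^F$, so
$$\|H\|^2=\operatorname{tr}(P_F^\perp\Pi')=\dim(P_F^\perp V)-\operatorname{tr}(P_F^\perp P_V)\le\operatorname{tr}(P_FP_V).$$
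The diagonal entries of $P_V$ lie in $[0,1]$ and sum to $\dim V$. Hence $\mathbf E\|H\|^2\le pd+2k$.

Consider the following function of $(U,g,J,W)$:
$$c=\Pi(\hat x_J-\hat Ag)+H(x+p^{-1/4}z').$$
Since $x\perp V$, we have $x=\Pi x+\Pi'P_Fx+Hx$. Also $\Pi x=\Pi(A_J-\hat A)g$. Therefore
$$x-c=\Pi(Ag-\hat x)_J+\Pi'P_Fx-p^{-1/4}Hz'.$$
The three terms are orthogonal in $L_2$. The projection $\Pi$ annihilates the coordinates in $O$, so the first term has second moment at most $2k$.

For the second term, condition on $(A,J,W)$. Each $x_i$ is then a centered Gaussian variable, and $i\in F$ has probability at most $2p$, because $J$ avoids $\Lambda(A)$. The Cauchy–Schwarz inequality gives $\mathbf E|P_Fx|^2\le\sqrt{6p}\,M$. Altogether,
$$\mathbf E|x-c|^2\le2k+\sqrt{6p}\,M+p^{-1/2}(pd+2k).$$
Combining this with (12) and (F3), we obtain
$$\kappa\le2\sqrt p\,(M+d)+Cp^{-1/2}k.$$
Choose $p$ so that $2C_{1/16}\sqrt p\le1/16$. Then (11) gives
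$$\Psi(1)\le2\big[I(A;W\mid J)+d+M/16\big]+Ck.$$
Taking the infimum over $W$ proves (10).

Since $\Psi(s)\le s^{-2}\mathbf E\|A\|^2$, iterating (10) yields $\Psi(s)\le C\sum_{l\ge0}2^lk(4^ls)$. Consequently
$$\sum_{l\ge1}\Psi(4^lt)\le C\sum_{l\ge0}2^lk(4^lt).\tag{13}$$

*Step 3: an arbitrary direction.* For fixed $v$, put $m_v(s)=I(A;A_Jv+sz\mid J)$. Take any $W=(V,\hat A)$, with residual $B$ as above, and let $y'=A_Jv+4sz'$. The estimate $P_Vy'+P_V^\perp\hat Av$ of $A_Jv$ has mean square error $16s^2\,\mathbf E\dim V+\mathbf E|Bv|^2$. By (F2) and (F3),
$$m_v(s)\le I(A;W\mid J)+m_v(4s)+8\,\mathbf E\dim V+\frac{\mathbf E|Bv|^2}{2s^2}.$$
Average over $v$, using $\mathbf E_v|Bv|^2\le\|B\|^2$, and optimize over $W$. This gives $\mathbf E_vm_v(s)\le\mathbf E_vm_v(4s)+8\Psi(4s)$. As $\mathbf E_vm_v(s)\to0$ for $s\to\infty$,
$$\mathbf E_vm_v(t)\le8\sum_{l\ge1}\Psi(4^lt).\tag{14}$$

*Step 4: restoring the erased coordinates.* Fix $v$ and write $m=m_v(t)$. Let $A'$ be a replica of $A$ given $(J,A_Jv+tz)$. Then $I(A;J,A')\le\beta+m$. Since $(A',J)$ has the law of $(A,J)$,
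$$\mathbf E\,\mathrm{KL}(P_{J|A,A'}\|\nu_0)=\beta+I(J;A\mid A')\le2\beta+m.$$
Put $u_i=\min(1,(Av-A'v)_i^2/t^2)$. By (F4), $\mathbf E\sum_{i\in J}u_i\le4m$. For $u\in[0,1]$ we have $(1+e^{-u})/2\le e^{-u/4}$. So (F1), applied to $-\sum_{i\in J}u_i$ and $\nu_0$, gives
$$\tfrac14\,\mathbf E\sum_{i=1}^nu_i\le2\beta+5m.$$
Using $A'v$ in the definition of $\mathcal R_{Av}(t)$, we find $\mathcal R_{Av}(t)\le9\beta+21m$. The lemma follows from (9), (13) and (14). ∎

*Proof of Theorem 3.* Integrating Lemma 2 over $t$ gives (3), since $\sum_l2^l4^{-l}=2$.

For (4) we need three elementary properties:
$$\mathcal N(\lambda x)=|\lambda|\mathcal N(x),\qquad\mathcal N(x)\le2\,\mathbf E|x|_1,\qquad\mathcal N(x+x')\le2\mathcal N(x)+2\mathcal N(x').$$
The first is a change of variables. The second follows from $\int_0^\infty\rho(u/t)\,dt=2|u|_1$. For the third, add conditionally independent approximations of $x$ and $x'$, and use (F2) and $\rho(u+u')\le2\rho(u)+2\rho(u')$.

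Let $v=e_j/\sqrt{\pi_j}$ with probability $\pi_j$. Then (3) reads $\sum_j\sqrt{\pi_j}\,\mathcal N(Ae_j)\le C\,\mathbf E\mathcal N(Ag)$. Optimizing over $\pi$ gives (4) with $g$ in place of $\eta$.

Finally, write $g=b\eta+\zeta$, where $\eta_j=b^{-1}g_j\mathbb I(|g_j|\le b)$. We have $\mathbf E\zeta\zeta^T=\delta_b^2\,\mathrm{Id}$, with $\delta_b\to0$ as $b\to\infty$. Applying (3) to $\zeta/\delta_b$ gives
$$\mathbf E\mathcal N(Ag)\le2b\,\mathbf E\mathcal N(A\eta)+2C\delta_b\,\mathbf E\mathcal N(Ag).$$
For a large universal $b$, the last term is absorbed by the left side. ∎

## B Chaining arguments

For a finite set $T\subset\mathbb R^n$ let $b(T)=\mathbf E\max_{u\in T}\langle u,\varepsilon\rangle$ and $w(T)=\mathbf E\max_{u\in T}\langle u,g\rangle$. We use two published theorems.

* **Bednorz and Latała (2014).** There is a decomposition $T\subset T_1+T_2$ with $\sup_{u\in T_1}|u|_1\le Cb(T)$ and $w(T_2)\le Cb(T)$.
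* **Talagrand (1987).** There is a probability measure $\mu$ on $T$ such that $\int_0^\infty\sqrt{\log(1/\mu(B(u,s)))}\,ds\le Cw(T)$ for every $u\in T$. Here $B(u,s)$ is the closed Euclidean ball.

**Lemma 3.** *Let $x$ take values in a finite set $T\subset\mathbb R^n$. Let $\varepsilon$ be a Rademacher vector, with an arbitrary joint law of $(x,\varepsilon)$. Then*
$$\mathbf E\langle x,\varepsilon\rangle\le C\mathcal N(x)\qquad\text{and}\qquad\mathcal N(x)\le Cb(T).$$

*Proof.* We may assume that $x$ is not constant. For the first inequality, let $t_0$ bound the absolute values of all coordinates of $x$. Put $t_l=2^{-l}t_0$ and $y_0=0$. For $l\ge1$ choose $y_l$ such that
$$I(x;y_l)+\mathbf E\rho_l\le2\mathcal R_x(t_l),\qquad\text{where }\rho_l=\rho\big((x-y_l)/t_l\big).$$
Take $\varepsilon,y_1,y_2,\dots$ conditionally independent given $x$. Define truncated increments by
$$\Delta_{l,i}=(y_{l+1,i}-y_{l,i})\,\mathbb I\big(|y_{l+1,i}-y_{l,i}|\le2t_l\big),\qquad l\ge0.$$
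Coordinate by coordinate, one checks that $|\Delta_l|^2\le4t_l^2(\rho_l+\rho_{l+1})$.

If $|x_i-y_{l,i}|\le t_l$ for all $l$, then $\sum_l\Delta_{l,i}=x_i$. Otherwise, let $l\ge1$ be the first index at which this fails. The increments with indices below $l-1$ sum to $y_{l-1,i}$, and the others contribute at most $4t_{l-1}$ in absolute value. So the sum of all increments differs from $x_i$ by at most $10t_l$. It follows that
$$\Big|x-\sum_l\Delta_l\Big|_1\le10\sum_{l\ge1}t_l\rho_l.$$
By (F1), (F2) and the bound $\cosh u\le e^{u^2/2}$,
$$\mathbf E\langle\Delta_l,\varepsilon\rangle\le t_l\big[I(x;y_l)+I(x;y_{l+1})\big]+\frac{\mathbf E|\Delta_l|^2}{2t_l}.$$
Summing over $l$ gives
$$\mathbf E\langle x,\varepsilon\rangle\le C\sum_{l\ge1}t_l\mathcal R_x(t_l)+C\,\mathbf E|x|^2/t_0.$$
Since $\mathcal R_x$ is nonincreasing, the sum is at most $2\mathcal N(x)$. Let $t_0\to\infty$.

For the second inequality, write $x=x_1+x_2$ according to the Bednorz–Latała decomposition, with both parts functions of $x$. We may take $T_2$ finite. Let $\mu$ be Talagrand's measure on $T_2$, and put $h(s)=\sqrt{\log(1/\mu(B(x_2,s)))}$. Draw $y$ from $\mu$ conditioned on $B(x_2,s)$, with a radius $s$ depending on $x_2$ and $t$. By (F1),
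$$\mathcal R_x(t)\le\mathbf E\Big[2\rho(x_1/t)+\inf_{s>0}\big\{h(s)^2+2s^2/t^2\big\}\Big].$$
The first term integrates over $t$ to $4|x_1|_1$.

The second term vanishes if $h\equiv0$. Otherwise put $s_l=2^l$ and $\tau_l=s_l/h(s_l)\in(0,\infty]$ for $l\in\mathbb Z$, and use $s=s_l$ when $\tau_{l-1}\le t<\tau_l$. This interval contributes at most $s_lh(s_l)+8s_{l-1}h(s_{l-1})$. The total is at most $18\int_0^\infty h\le Cw(T_2)$. Both terms are thus bounded by $Cb(T)$. ∎

*Proof of Theorem 2.* By approximation, assume that $T$ is finite. Adding $0$ to $T$ changes neither side of (2). The supremum of the absolute value is then at most the sum of the two one-sided suprema, which have the same law. So it suffices to prove (2) without the absolute value.

Let $A=A(\varepsilon^1)\in T$ attain the supremum. For $\mathbf j=(i_2,\dots,i_r)$, let $A_{\cdot\mathbf j}\in\mathbb R^{n_1}$ be the corresponding fibre. By data processing, applying $L$-Lipschitz functions to the coordinates of a random vector multiplies $\mathcal N$ by at most $L$. The first part of Lemma 3 therefore gives
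$$\mathbf E\sum_{\mathbf i}\varepsilon^1_{i_1}\varphi_{\mathbf i}(A_{\mathbf i})\le C\sum_{\mathbf j}L_{\mathbf j}\,\mathcal N(A_{\cdot\mathbf j})\le C\Big(\sum_{\mathbf j}L_{\mathbf j}^2\Big)^{1/2}\Big(\sum_{\mathbf j}\mathcal N(A_{\cdot\mathbf j})^2\Big)^{1/2}.$$
Apply (4) to the indices $i_r,\dots,i_2$ in turn, using Minkowski's inequality to move each expectation outside. With independent vectors $\eta^2,\dots,\eta^r$ we obtain
$$\Big(\sum_{\mathbf j}\mathcal N(A_{\cdot\mathbf j})^2\Big)^{1/2}\le C^{r-1}\,\mathbf E_\eta\,\mathcal N\Big(\sum_{\mathbf j}\eta^2_{i_2}\cdots\eta^r_{i_r}A_{\cdot\mathbf j}\Big).$$
By the second part of Lemma 3, the last expectation is at most
$$C\,\mathbf E\sup_{a\in T}\Big|\sum_{\mathbf i}\varepsilon^1_{i_1}\eta^2_{i_2}\cdots\eta^r_{i_r}a_{\mathbf i}\Big|.$$
A symmetric variable in $[-1,1]$ is a conditional expectation of a random sign. By Jensen's inequality, this expression is at most $CS(T)$. ∎

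*Proof of Theorem 1.* The lower bound was proved in Section 3.1. For the upper bound, fix $\varepsilon^2,\dots,\varepsilon^r$, absorb these signs into the functions $\varphi_{\mathbf i}$, and apply Theorem 2 with all $L_{\mathbf j}=1$. ∎

*Proof of the Corollary.* Put $u_f=\phi_f-\phi_{f^*}$. The difference $Q_n(f)-Q_n(f^*)$ is the average, over all permutations of the sample, of $N^{-2}\sum_{i,j\le N}u_f(Z_i,Z_{N+j})$. By Jensen's inequality it suffices to bound this two-sample process.

Let $P$ be the law of $Z_1$, and let $P_N,P'_N$ be the empirical measures of the two subsamples. Then
$$P_N\otimes P_N'-P\otimes P=(P_N-P)\otimes P'_N+P\otimes(P'_N-P).$$
By Jensen's inequality again, the last term may be replaced by $P_N\otimes(P'_N-P)$. After symmetrization, the first term contributes at most
$$\frac2{N^2}\,\mathbf E\sup_f\Big|\sum_{i,j\le N}\varepsilon_i\,u_f(Z_i,Z_{N+j})\Big|.$$
Given the sample, $u_f(Z_i,Z_{N+j})$ is an $L$-Lipschitz function of $(f-f^*)(X_i,X_{N+j})$ that vanishes at zero. Theorem 2 with $r=2$ applies and gives the factor $CL\sqrt N$. The other term is treated in the same way, with the two indices exchanged. ∎

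## References

Arcones, M. A. and Giné, E. (1993). Limit theorems for $U$-processes. *Ann. Probab.*, 21:1494–1542.

Asadi, A. R., Abbe, E., and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems*, 31.

Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.*, 180:1167–1203.

Briët, J., Naor, A., and Regev, O. (2012). Locally decodable codes and the failure of cotype for projective tensor products. arXiv:1208.0539.

Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the $U$-process supremum with applications. *Probab. Theory Related Fields*, 176. arXiv:1708.02705.

Clémençon, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of $U$-statistics. *Ann. Statist.*, 36:844–874.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.

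Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 51:1261–1282.

Han, Q. (2022). Multiplier $U$-processes: sharp bounds and applications. *Bernoulli*, 28. arXiv:2102.05764.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.

Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 29:241–260.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93:273–299.

Rejchel, W. (2015). Oracle inequalities for ranking and $U$-processes with Lasso penalty. arXiv:1512.05698.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9:1135–1151.

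Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.*, 159:99–149.

Talagrand, M. (1992). Sudakov-type minoration for Gaussian chaos processes. *Israel J. Math.*, 79:207–224.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer.

Tomczak-Jaegermann, N. (1974). The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$. *Studia Math.*, 50:163–182.

Ying, Y. and Campbell, C. (2010). Rademacher chaos complexities for learning the kernel problem. *Neural Computation*, 22:2858–2886.
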